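\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb, mathtools, enumitem, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\thr}{thr}

\title{Exact Simulation of ReLU Nets at and near the Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how narrow a $\Relu$ net can be made if the function it computes must stay exactly the same and its size may grow only polynomially. For nets with $d$ inputs, one output and rational weights, we prove that width $d+7$ suffices on the cube $[0,1]^d$, where width $d+1$ is necessary. On all of $\R^d$ we find the exact answer for $d\geq 8$: it is $2d$, and no smaller width suffices at any depth. The construction keeps no copy of the input. It overwrites the input by a sequence of shears, applies one $\Relu$, and then undoes the shears. We also show that $d+7$ cannot be replaced by $d+1$ for all $d$. There is a function, scalar for $d\leq 3$ and vector-valued for larger $d$, that is computed at width $d+2$ with depth $6k$, and that can be computed at width $d+1$ but only with depth exponential in $k$, even with arbitrary real weights.
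\end{abstract}

\maketitle

\section{Introduction}

Removing layers from a neural net can force an exponential increase in its width. Lu--Pu--Wang--Hu--Wang \cite{Lu} asked about the opposite exchange: can making a net narrow force an exponential increase in its depth, or is a polynomial increase always enough? Vardi--Yehudai--Shamir \cite{VYS} proved that a polynomial increase is enough if the narrow net may make a small error on most inputs and an uncontrolled error on the rest. Their narrow net rounds its input to finitely many bits.

When the two nets must compute the \textit{same} function, rounding is not available. The conversions of \cite{Han} and \cite[Theorem 5.1]{VYS} are exact, but their depth can be exponential in the size of the original net. This article is about the exact form of the problem. Call a width $w(d)$ \textit{efficient} on a domain if every rational $\Relu$ net with $d$ inputs and one output agrees on that domain with a net of width $w(d)$ whose depth is polynomial in the bit length of the original. We consider two questions.
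\begin{enumerate}
\item[{\bf Q1.}] What is the least efficient width on $[0,1]^d$, and on $\R^d$? \medskip
\item[{\bf Q2.}] Can one additional neuron per layer save an exponential amount of depth? \medskip
\end{enumerate}

On the cube, a width below $d+1$ is ruled out at any depth by Hanin--Sellke \cite{HaSe}. We prove in Theorem \ref{T:sim} that $d+7$ is efficient, which answers Q1 up to an additive constant. On $\R^d$ we prove that the least efficient width is exactly $2d$ for $d\geq 8$. Thus, on $\R^d$, asking for polynomial depth costs no width at all in these dimensions.

Theorem \ref{T:sep} answers Q2 in the affirmative, at the step from width $d+1$ to width $d+2$. Together the two theorems give
\begin{equation}\label{E:surplus}
2\ \leq\ \min\left\{c\ \middle|\ \text{the width } w(d)=d+c \text{ is efficient on } [0,1]^d\right\}\ \leq\ 7.
\end{equation}

\section{Statement of Results}

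A $\Relu$ net of \textit{depth} $L\geq 1$ is an expression
\[A_{L+1}\circ \Relu\circ A_L\circ\cdots\circ \Relu\circ A_1,\]
in which the $A_j$ are affine maps and $\Relu$ applies $t\mapsto\max\{0,t\}$ to each coordinate. Its \textit{width} is the largest output dimension of $A_1,\ldots,A_L$. There are no skip connections. The net is \textit{rational} if all of its weights and biases are rational. Its \textit{length} is then the number of bits needed to list them all as fractions, zeros included. The length bounds the input dimension, the width and the depth. Piecewise affine functions are always continuous and have finitely many pieces.

\begin{theorem}\label{T:sim}
There is an absolute constant $C$ for which the following hold. In the first two parts, $f:\R^d\to\R$ is computed by a rational $\Relu$ net of length $S$ and arbitrary width.
\begin{description}
\item[1. (On the cube)] Some rational $\Relu$ net of width $d+7$ and length at most $CS^C$ equals $f$ at every point of $[0,1]^d$.
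\item[2. (On the whole space)] Some rational $\Relu$ net of width $\max\{2d,d+8\}$ and length at most $CS^C$ equals $f$ at every point of $\R^d$.
\item[3. (Width $2d$ is minimal)] Let $d\geq 2$. Every piecewise affine function $\R^d\to\R$ is computed by a $\Relu$ net of width $2d$. There is a function computed by a rational $\Relu$ net whose uniform distance on $\R^d$ from every $\Relu$ net of width less than $2d$ is infinite.
\end{description}
\end{theorem}

The nets in the first two parts are produced, with probability at least $1/2$, by a randomized algorithm that runs in time polynomial in $S$. The exponent $C$ does not depend on $d$, and the inputs are arbitrary real vectors. Rationality of the weights is used in an essential way, and we prove no exact polynomial simulation of nets with irrational weights.

Our second result separates two consecutive widths. Its lower bound places no restriction on the weights.

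\begin{theorem}\label{T:sep}
Let $d,k\geq 1$ and $m=\max\{1,d-2\}$. There is a function $f:[0,1]^d\to\R^m$ with convex components such that
\begin{enumerate}
\item $f$ is computed by a rational $\Relu$ net of width $d+2$, depth $6k$, and length polynomial in $d$ and $k$;
\item $f$ is computed by a $\Relu$ net of width $d+1$ and depth $16^k$;
\item every $\Relu$ net of width at most $d+1$ that computes $f$ on $[0,1]^d$ has depth at least $2^{k-1}/(d+1)$.
\end{enumerate}
\end{theorem}

For $d\leq 3$ the function is scalar, which gives the lower bound in \eqref{E:surplus}. We do not know whether there is a scalar example for $d\geq 4$, nor which of $2,\ldots,7$ is the minimum in \eqref{E:surplus}.

\section{Relation to Previous Work}

We list the closest results and the sources of the ideas that we use.
\begin{enumerate}
\item Vardi--Yehudai--Shamir \cite{VYS} simulate any net at width $\max\{d+2,10\}$ and polynomial depth, approximately and with high probability over an input distribution of bounded density. For exact simulation on $\R^d$ of a net with $L$ layers of width $n$, they obtain width $2(d+L-1)$ and depth $(2n)^{L-1}+2$. For rational nets, Theorem \ref{T:sim} removes $L$ from the width and makes the depth polynomial. Stier \cite{Sti} studies exact conversion of shallow nets. In \cite{VYS} it is also conjectured that approximation becomes inefficient below width $d+2$. Theorem \ref{T:sep} proves an analog for exact representation, and says nothing about the conjecture itself.
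\medskip

\item Hanin \cite{Han} showed that a $\Relu$ conjugated by an affine shear replaces a coordinate by its maximum with an affine function. He deduced exact representations on the cube, of width $d+1$ for convex functions and $d+3$ in general, with depth governed by the number of affine pieces in a decomposition as a difference of convex functions. We use this construction in Lemma \ref{L:program}, Theorem \ref{T:sep}(2) and Theorem \ref{T:sim}(3). Lemma \ref{L:conj} is its version for nonlinear shears.
\medskip

\item Puthawala--Kothari--Lassas--Dokmani\'c--de Hoop \cite{PKL} showed that an injective $\Relu$ layer on $\R^d$ needs $2d$ neurons. The lower bound in Theorem \ref{T:sim}(3) makes their count of active neurons quantitative, so that it applies to one fixed scalar function.
\medskip

\item Hertrich--Sering \cite{HeSe} and Hertrich--Loho \cite{HeLo} study exact computation by $\Relu$ nets of polynomial size; see also the recent preprint \cite{VEF}. We claim no priority for the general idea of using Boolean computation and lattice algorithms inside exact representations. Our concern is to carry out the computation in the space that the input already occupies.
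\medskip

\item The replacement of a real vector by a list of small integer vectors with the same signs is due to Frank--Tardos \cite{FT}. Storing many bits in one neuron is standard \cite{BMM, VYS}. Erasing intermediate results by running a computation backwards goes back to Bennett \cite{Ben}, and programs made of shears on a few registers appear in Ben-Or--Cleve \cite{BC}. We also use an error bound in the spirit of Hoffman \cite{Hof} and Adleman's method of fixing random choices \cite{Adl}.
\medskip

\item The function in Theorem \ref{T:sep} is made from two copies of Yarotsky's approximation of $x^2$ \cite{Yar}. Lemma \ref{L:windows} is a geometric analog of the fact that a string generated by a small grammar has few distinct short substrings \cite{CLL}.
\end{enumerate}

\section{Proof of Theorem \ref{T:sep}}

It is convenient to describe narrow nets as programs. A \textit{program} has $w$ real registers, whose initial values are affine functions of $x\in[0,1]^d$. An instruction either applies an affine map to the vector of registers, or replaces one register $u$ by $\max\{u,\ell\}$ or $\min\{u,\ell\}$, where $\ell$ is an affine function of the other registers. The output is an affine function of the final values.

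\begin{lemma}\label{L:program}
A program with $w$ registers and $J\geq 1$ instructions of the second kind is computed on $[0,1]^d$ by a $\Relu$ net of width $w$ and depth $J$. If the program is rational, then so is the net, and it can be found in time polynomial in the bit length of the program.
\end{lemma}
\begin{proof}
We have $\max\{u,\ell\}=\ell+\Relu(u-\ell)$ and $\min\{u,\ell\}=\ell-\Relu(\ell-u)$. Every other register $u'$ crosses the layer as $\Relu(u'+b)-b$, where $b$ bounds the absolute values of all registers on the cube. In the rational case $b$ can be chosen with polynomially many bits. Consecutive affine maps are composed into one.
\end{proof}

Let $q_N:[0,1]\to[0,1]$ be the piecewise affine interpolant of $x^2$ at the multiples of $1/N$, and let $\tau(x)=2x-4\Relu(x-1/2)$. Writing $\tau^j$ for the $j$-th iterate, we have \cite{Yar}
\[q_1(x)=x,\qquad q_{2^j}=q_{2^{j-1}}-4^{-j}\tau^j.\]
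Hence $q_{2^l}$ is computed by a net of width $3$ and depth $l$, whose $j$-th layer holds the nonnegative quantities $\tau^{j-1}$, $\Relu(\tau^{j-1}-1/2)$ and $q_{2^{j-1}}$. Put $N=4^k$ and
\[h=q_{N^2}\circ q_N,\qquad g(x_1,x_2)=(x_1+x_2)\,h\Big(\frac{x_1}{x_1+x_2}\Big)\quad (x_1,x_2\geq 0),\]
with $g(0,0)=0$. The function of the theorem is
\[f(x)=\begin{cases} h(x), & d=1,\\ g(x_1,x_2), & d=2,\\ \big(g(x_1,x_2)+x_3,\ x_4,\ldots,x_d\big), & d\geq 3.\end{cases}\]

The function $h$ has a net of width $3$ and depth $2k+4k$. To compute $g$, add a neuron that carries $x_1+x_2$ and multiply every bias by it. Carrying $x_3,\ldots,x_d$ takes $d-2$ more neurons. This proves (1).

Both factors of $h$ are convex and strictly increasing. So $h$ is convex, and its breakpoints are exactly the points $q_N^{-1}(j/N^2)$ with $0<j<N^2$. It follows that $g$ is a nonnegative maximum of $N^2=16^k$ linear functions. Keeping $x$ in $d$ registers and a running maximum in one more proves (2).

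For (3) we need a local invariant. Let $G$ be a piecewise linear, positively homogeneous function on a two-dimensional vector space. A \textit{kink} of $G$ is a ray from the origin across which the gradient of $G$ changes. A \textit{window} is a closed sector of angle less than $\pi$ that contains exactly four kinks, two of which are its sides. If these kinks are spanned, in order, by $w_1,\ldots,w_4$, the \textit{cross-ratio} of the window is
\[\frac{\det(w_1,w_2)\det(w_3,w_4)}{\det(w_1,w_3)\det(w_2,w_4)}.\]
It is unchanged by rescaling the $w_j$, by reversing their order, and by linear isomorphisms.

The breakpoints of $h$ divide $[i/N,(i+1)/N]$ into $2i+1$ equal parts. For $2\leq i\leq N-1$, take the breakpoint $i/N$, the one before it, and the two after it. The gaps between them are $a,b,b$ with $a/b=(2i+1)/(2i-1)$. They give a window of $g$ inside the quadrant with cross-ratio
\begin{equation}\label{E:ratios}
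\frac{a}{2(a+b)}=\frac{2i+1}{8i}.
\end{equation}
Thus $g$ has at least $N-2$ different cross-ratios. The next lemma shows that a computation with a three-dimensional state produces few of them, although it may produce exponentially many kinks.

\begin{lemma}\label{L:windows}
Let $B_0:\R^2\to\R^3$ and $B_1,\ldots,B_J:\R^3\to\R^3$ be linear. For $1\leq j\leq J$, let $c_j\in\R$, let $e_j\in\R^3$, and let $\lambda_j$ be a linear form with $\lambda_j(e_j)=1$. For $\xi\in\R^2$ put
\[u_1=B_0\xi,\qquad u_{j+1}=B_j\big(u_j+\Relu(-\lambda_j(u_j))\,e_j\big).\]
If $\ell$ is linear, then the windows of $\ell(\xi)+\sum_{j=1}^J c_j\Relu(-\lambda_j(u_j))$ have at most $4J(J+1)$ different cross-ratios.
\end{lemma}
\begin{proof}
We use one observation twice. A homogeneous function that factors through a linear map of rank at most one has all its kinks on one line, so it has no window.

Let $G_j:\R^3\to\R$ be $\sum_{i\geq j}c_i\Relu(-\lambda_i(u_i))$, regarded as a function of $u_j$. In particular $G_{J+1}=0$. By the observation we may assume that $B_0$ is injective. Let $\mathcal P_1=\{B_0\R^2\}$, and let $\mathcal P_{j+1}$ consist of those images under $B_j$ of the planes in $\mathcal P_j\cup\{\ker\lambda_j\}$ that are again planes. Then $\abs{\mathcal P_j}\leq j$. Let $\mathcal X_j$ be the set of cross-ratios of windows of the restrictions $G_j|_P$, $P\in\mathcal P_j$. We must bound $\abs{\mathcal X_1}$, and $\mathcal X_{J+1}$ is empty.

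Fix $P\in\mathcal P_j$. If $P\neq\ker\lambda_j$, then $P\cap\ker\lambda_j$ consists of two rays. Call a window of $G_j|_P$ exceptional if it contains one of them. A ray lies in at most four windows, so at most eight are exceptional. If $P=\ker\lambda_j$, no window is exceptional.

Any other window, with the origin removed, has a neighborhood in $P$ on which $\lambda_j\geq 0$ throughout or $\lambda_j<0$ throughout. On this neighborhood,
\[G_j=G_{j+1}\circ A+\text{a linear function},\]
where $Au=B_ju$ in the first case and $Au=B_j(u-\lambda_j(u)e_j)$ in the second. By the observation, $A$ is injective on $P$. So $A(P)$ is $B_jP$ or $B_j\ker\lambda_j$ and belongs to $\mathcal P_{j+1}$. The map $A$ carries our window to a window of $G_{j+1}|_{A(P)}$ with the same cross-ratio. Therefore $\abs{\mathcal X_j}\leq\abs{\mathcal X_{j+1}}+8j$. Summing over $j$ proves the lemma.
\end{proof}

Suppose that a net of width at most $d+1$ and depth $L$ computes $f$. Adding zero neurons, we may assume that each layer has exactly $d+1$ neurons. We claim that $g$ agrees on the quadrant with a function as in Lemma \ref{L:windows}, with $J\leq(d+1)L$.

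Let $d\geq 2$ and $E=\{x\in\R^d\mid x_1=x_2=0\}$. The pre-activations of the net are piecewise affine. So the relative interior of $E\cap[0,1]^d$ contains a point $x^*$ such that every pre-activation that vanishes at $x^*$ vanishes on a neighborhood of $x^*$ in $E$. (For $d=2$ take $x^*=0$.) Delete all biases. Replace the activation of each neuron by the identity if its pre-activation at $x^*$ was positive, and by zero if it was negative. The resulting homogeneous net computes $f(x^*+\xi)-f(x^*)$ for small $\xi$ with $\xi_1,\xi_2\geq 0$. By homogeneity, its first output at $(\xi_1,\xi_2,0,\ldots,0)$ is $g(\xi_1,\xi_2)$ on the whole quadrant, and it is injective on $E$.

Apply its $J\leq(d+1)L$ remaining $\Relu$s one at a time. Each has the form
\[u\mapsto u+\Relu(-\lambda_j(u))\,e_j\qquad\text{on }\R^{d+1},\]
where $\lambda_j$ is a coordinate and $e_j$ is the corresponding basis vector. Consecutive ones are separated by linear maps. By the choice of $x^*$ and induction on $j$, the state just before the $j$-th $\Relu$ depends linearly on $\xi\in E$, and $\lambda_j$ vanishes on the image $E_j$ of $E$. Injectivity on $E$ forces $\dim E_j=d-2$. The forms $\lambda_j$ and all the steps therefore descend to the spaces $\R^{d+1}/E_j$, which have dimension three. Finally, the output is a linear function of $\xi$ and of the numbers $\Relu(-\lambda_j(u_j))$, since the whole state is. This proves the claim for $d\geq 2$.

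For $d=1$, feed $\xi_1$ to the net, add a third coordinate that carries $\xi_1+\xi_2$ without any $\Relu$, and multiply every bias by it. This gives the claim directly, with $J\leq 2L$.

By \eqref{E:ratios} and Lemma \ref{L:windows}, $4J(J+1)\geq 4^k-2$. Hence $2J+1>2^k-1$, so $J\geq 2^{k-1}$. This proves (3). \qed

\section{Proof of Theorem \ref{T:sim}}

In this section a quantity is \textit{polynomial} if it is bounded by a fixed polynomial in $S$, and \textit{moderate} if its logarithm is. Such bounds are always known in advance and do not depend on the input. We write $\norm{\cdot}$ for the maximum norm and its operator norm, and put
\[n=d+1,\qquad X=(1,x)\in\R^n,\qquad N=2n(n+1).\]

We start with part 1. Our program has $d+7$ registers:
\[\underbrace{z_1,\ldots,z_n,\ T,\ M,\ G}_{\text{main registers}},\qquad \underbrace{y}_{\text{accumulator}},\qquad \underbrace{s,\ s'}_{\text{scratch}}.\]
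The \textit{initial state} of the main registers is $z=X$, $T=M=G=0$. A \textit{shear} is a piece of program with a target, which is either a main register or $y$. It clears the scratch registers, uses them to compute a function of the main registers other than the target, and adds the result to the target. A shear never reads $y$. Whatever the registers contain, its effect on the target is undone by computing the same function again and subtracting it.

\begin{lemma}\label{L:conj}
Suppose that a sequence of shears, started in the initial state, adds a total of $\psi(x)$ to $y$. Then twice as many shears and one more instruction replace $y$ by $\max\{y,\psi(x)\}$ and return the main registers to the initial state.
\end{lemma}
\begin{proof}
Run the shears with the signs of the additions to $y$ reversed, so that $y$ becomes $y-\psi(x)$. Apply $\Relu$ to $y$, and undo the shears in reverse order. No shear reads $y$, so the main registers retrace their steps and $\psi(x)$ is added back. The result is $\Relu(y-\psi(x))+\psi(x)$.
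\end{proof}

Lemma \ref{L:conj} allows us to overwrite $x$ by a computation that works only on some inputs, since $x$ is recovered on all of them. The computation we need is the following.

\begin{proposition}\label{P:guess}
There is a set $\Omega$ of moderate size and, for each $\omega\in\Omega$, a rational sequence of shears, constructible in polynomial time, whose additions to $y$ are of two kinds, called increments and checks. Checks are always nonnegative. If $g_\omega(x)$ is the sum of the increments and $V_\omega(x)$ the sum of the checks in a run from the initial state, then for every $x\in[0,1]^d$
\begin{enumerate}[label=(\alph*)]
\item $V_\omega(x)=0$ implies $g_\omega(x)=f(x)$;
\item $V_\omega(x)=0$ for at least half of the $\omega\in\Omega$.
\end{enumerate}
\end{proposition}

Let us deduce part 1. By Lemma \ref{L:program}, $g_\omega$ and $V_\omega$ are computed by nets of polynomial length. We first find a moderate $\Gamma$ such that
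\begin{equation}\label{E:penalty}
g_\omega-\Gamma V_\omega\leq f\qquad\text{on }[0,1]^d,\text{ for all }\omega.
\end{equation}
The joint activation patterns of the nets for $f,g_\omega,V_\omega$ cover the cube by closed polytopes on which all three functions are affine. It suffices to verify \eqref{E:penalty} at the vertices of these polytopes. By Cramer's rule the vertices have polynomial bit length, and so do the values of the three functions there. At a vertex with $V_\omega=0$, use (a). At any other vertex, both $1/V_\omega$ and $\abs{g_\omega-f}$ have a moderate bound. This proves \eqref{E:penalty}.

Next consider the sets $\Omega_x=\{\omega\mid V_\omega(x)=0\}$. List all affine functions that occur as a pre-activation or output of the net for some $V_\omega$ under some activation pattern. Their number $H$ is moderate, and their signs at $x$ determine $\Omega_x$. An arrangement of $H$ hyperplanes in $\R^d$ has at most $(2H+1)^d$ faces, so there are at most this many different sets $\Omega_x$. Choose $J=1+\lceil d\log_2(2H+1)\rceil$ elements $\omega_j$ of $\Omega$ independently and uniformly. By (b) and a union bound, with probability at least $1/2$ every $\Omega_x$ contains one of them. In that case (a) and \eqref{E:penalty} give
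\[f=\max_{1\leq j\leq J}\big(g_{\omega_j}-\Gamma V_{\omega_j}\big)\qquad\text{on }[0,1]^d.\]
Start $y$ at a constant below $\min f$, and apply Lemma \ref{L:conj} once for each $j$, with the checks multiplied by $-\Gamma$. Lemma \ref{L:program} now gives part 1.

\medskip

We prepare for the proof of Proposition \ref{P:guess} with three lemmas. The first concerns arithmetic on digits that are stored as multiples of a real unit $t$, which may be arbitrarily small. Throughout, $t$ is a fixed positive multiple of a main register. Put
\[\thr(s;c)=\max\big\{0,\ \min\{t,\ N(s-ct)+t\}\big\}.\]
This can be computed in $s'$ without changing any other register. It vanishes if $t=0$. If $t>0$, it equals $t$ exactly when $s\geq ct$, and $0$ exactly when $s\leq(c-1/N)t$. To \textit{peel $P$ digits} off $s$ means to perform
\[s'\leftarrow\thr(s;2^i),\qquad s\leftarrow s-2^is',\qquad\text{for } i=P-1,\ldots,0.\]
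If $t>0$ and $0\leq s<2^Pt$ at the start, induction on the steps shows the following.
\begin{enumerate}
\item[(D1)] If the fractional part of $s/t$ is at most $1-1/N$, then every value assigned to $s'$ lies in $\{0,t\}$.
\item[(D2)] If every value assigned to $s'$ lies in $\{0,t\}$, then these values are $t$ times the binary digits of $\lfloor s/t\rfloor$, and $s$ is replaced by $s-t\lfloor s/t\rfloor$.
\end{enumerate}
An integer $0\leq m<2^P$, with $P$ polynomial, is \textit{available with unit $t>0$} from a set of main registers if that set includes the register defining $t$, and a fixed scratch computation of polynomial length, reading only those registers, produces $s=tm$.

\begin{lemma}\label{L:mult}
Let $m$ be available with unit $t$, and let $\gamma(m)$ be an integer computable in polynomial time. Let $u$ be a main register with $\abs u\leq K't$, where $K'$ is moderate. Then polynomially many shears add $\gamma(m)u$, or any fixed rational multiple of it, to any target other than $u$ and the registers from which $m$ is available. If $u=0$, these shears add $0$ whatever the other registers contain.
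\end{lemma}
\begin{proof}
Regard the integer $s/t$ as a string of $l\geq 2$ bits. One step of peeling deletes its first bit. We can also append a bit $\phi(a)$, where $a\in\{0,1,2,3\}$ is the number formed by the first two bits and $\phi$ is any function to $\{0,1\}$. To do so, set $s\leftarrow 2s+\phi(0)t$, and then for $j=1,2,3$ perform
\[s'\leftarrow\thr(s;j2^{l-1}),\qquad s\leftarrow s+\big(\phi(j)-\phi(j-1)\big)s'.\]
After step $j$ the last bit is $\phi(\min\{j,a\})$ and the other bits are unchanged. With these two operations we can rotate the string and exchange neighboring bits, and hence permute it in polynomially many steps. A Boolean gate is evaluated by moving its inputs to the front and appending its value. So for any bit $\beta(m)$ computed by a circuit of polynomial size, we obtain $s'=t\beta(m)$ by moving that bit to the front and peeling it off. The instructions
\[s\leftarrow u,\qquad s\leftarrow\min\{s,K's'\},\qquad s\leftarrow\max\{s,-K's'\}\]
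then give $s=\beta(m)u$. If $u=0$ they give $s=0$ in any case, because $s'\geq 0$. Now write $\gamma=\sum_e2^e(\beta_e^+-\beta_e^-)$ in binary and use one shear for each bit $\beta_e^\pm$.
\end{proof}

The second lemma writes $f(x)$ as a telescoping sum. Multiplying each bias of the given net by $X_1$ extends $f$ to a homogeneous function $F$ on $\R^n$, with $F(1,x)=f(x)$. Under a fixed activation pattern, the pre-activations and the output are linear forms $c$ on $\R^n$. There are moderate positive integers $D$ and $B$ such that $Dc\in\Z^n$ and $\norm{Dc}_1\leq B$ for all of these forms. For $D$ one may take the product of the denominators in the net.

Call a list $v_1,\ldots,v_k\in\Z^n$ \textit{faithful} to $X$ if, for every $c\in\Z^n$ with $\norm c_1\leq B$, the first nonzero number among $c\cdot v_1,\ldots,c\cdot v_k$, if there is one, has the sign of $c\cdot X$. Any list determines an activation pattern as follows. Go through the neurons layer by layer. Let $c$ be the pre-activation of the current neuron under the choices already made. Declare the neuron active if the numbers $c\cdot v_j$ are not all zero and the first nonzero one is positive. Let $a_k$ be the output form for this pattern, and put $a_0=0$.

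\begin{lemma}\label{L:faithful}
The vector $a_k-a_{k-1}$ is orthogonal to $v_1,\ldots,v_{k-1}$. If $v_1,\ldots,v_k$ is faithful to $X$ and $X$ lies in its span, then $f(x)=a_k\cdot X$.
\end{lemma}
\begin{proof}
Suppose $w\in\R^n$ satisfies $c\cdot w\geq 0$ for the active neurons of the pattern and $c\cdot w\leq 0$ for the others. Induction over the layers gives $F(w)=a_k\cdot w$. Under the hypotheses of the second statement, $w=X$ is such a vector. For small $\delta>0$ and $j\leq k$, so is $w_j=v_1+\delta v_2+\cdots+\delta^{j-1}v_j$. Hence $a_k\cdot w_j=F(w_j)=a_{k-1}\cdot w_j$ for $j<k$, which gives the first statement.
\end{proof}

The third lemma extends a faithful list by one vector. It relies on three facts from the algorithmic theory of lattices.
\begin{enumerate}
\item[(F1)] Given $\zeta\in\mathbb Q^n$ and a rational $0<\eta<1$, one can find in polynomial time $v\in\Z^n$ and an integer $1\leq q\leq 2^{n(n+1)/4}\eta^{-n}$ with $\norm{q\zeta-v}\leq\eta$ \cite[(1.39)]{LLL}.
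\item[(F2)] Given $v_1,\ldots,v_k\in\Z^n$, one can find in polynomial time a basis of the lattice $\Lambda_k=\{c\in\Z^n\mid c\cdot v_1=\cdots=c\cdot v_k=0\}$ \cite{KB}, \cite[Chapter 5]{Sch}.
\item[(F3)] An integer matrix of determinant $1$ can be written in polynomial time as a product of elementary matrices $I+\gamma e_ie_j^{\mathsf T}$, where $i\neq j$ and $\gamma\in\Z$.
\end{enumerate}
To obtain (F3), apply the algorithm of Kannan--Bachem \cite{KB}. It reaches the Hermite normal form, here the identity, by polynomially many unimodular operations on at most two columns each, with numbers of polynomial length. Euclid's algorithm splits each operation into elementary matrices and sign changes. The sign changes can be collected into one diagonal matrix of determinant $1$, and the $2\times 2$ matrix $-I$ is a product of six elementary matrices.

Fix an algorithm for (F2). A \textit{standard basis} for $v_1,\ldots,v_k$ is the matrix whose rows are the basis it returns, possibly with the sign of the last row changed. For the empty list it is the identity matrix.

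\begin{lemma}\label{L:lattice}
There are a polynomial $p$ and moderate $Q,K$, with $2^p>2nN$ and $K\geq 2nN$, that have the following property. Let $k\leq n$. Let $v_1,\ldots,v_{k-1}$ be linearly independent, of norm at most $Q$, and faithful to $X$, and let $R$ be a standard basis for them. Suppose that $r=RX$ satisfies
\[0<\norm r\leq T\leq 2nN\norm r.\]
From $v_1,\ldots,v_{k-1}$, $R$, and any rational $\tilde r$ with $\norm{\tilde r-r/T}\leq 2^{-p}$, one can compute in polynomial time
\begin{enumerate}[label=(\roman*)]
\item a vector $v_k$ of norm at most $Q$ such that $v_1,\ldots,v_k$ is linearly independent and faithful to $X$;
\item if $k<n$, an integer matrix $W$ of determinant $1$ such that the rows of $WR$ after the first form a standard basis for $v_1,\ldots,v_k$, and
\[(Wr)_1\geq T/K,\qquad \norm{Wr}\leq KT.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=1/(4nB)$, $Q=2^{n^2}\eta^{-n}$ and $R^+=R^{\mathsf T}(RR^{\mathsf T})^{-1}$. Suppose for the moment that $k<n$ and that some $v_k$ of norm at most $Q$, independent of the earlier vectors, is given. Euclid's algorithm finds $c\in\Lambda_{k-1}$ such that $c\cdot v_k$ is the greatest common divisor of the entries of $Rv_k$. Then $c$, followed by a standard basis for $v_1,\ldots,v_k$, is a basis of $\Lambda_{k-1}$. It therefore has the form $W_0R$ with $W_0$ unimodular.

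The matrices $R,R^+,W_0,W_0^{-1}$ are computed in polynomial time from vectors of norm at most $Q$ and a sign. So their norms have a moderate bound $K_0\geq 1$ that depends only on $n$ and $Q$. We now choose
\[K=16nNK_0,\qquad 2^p\geq 32nNK_0^2Q/\eta.\]

The vector $\rho=R^+r$ is the orthogonal projection of $X$ onto the orthogonal complement of $v_1,\ldots,v_{k-1}$. Since $R\rho=r$, we have $\norm{\rho/T}\geq 1/(2nNK_0)$, while $\norm{R^+\tilde r-\rho/T}\leq K_02^{-p}$. Hence $\zeta=R^+\tilde r/\norm{R^+\tilde r}$ is within $4nNK_0^22^{-p}\leq\eta/Q$ of $\rho/\norm\rho$. Let $v_k$ and $q$ be given by (F1). Then $\norm{v_k}\leq q\leq Q$, and
\[v_k=q\,\frac{\rho}{\norm\rho}+e,\qquad\norm e\leq 2\eta.\]
It follows that $\rho\cdot v_k\geq(1-2n\eta)\norm\rho>0$, so $v_k$ is independent of the earlier vectors. If $c\in\Lambda_{k-1}$ and $\norm c_1\leq B$, then $c\cdot\rho=c\cdot X$ and $\abs{c\cdot e}\leq 1/2$. So the integer $c\cdot v_k$ is zero or has the sign of $c\cdot X$. This proves (i).

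For (ii), let $w=W_0\tilde r$, so that $\norm w\geq\norm{\tilde r}/K_0\geq 1/(4nNK_0)$. If $\abs{w_1}<\norm w/2$, add to the first row of $W_0$ a row $j$ with $\abs{w_j}=\norm w$. Choose the sign of the first row to make its product with $\tilde r$ positive, and the sign of the last row to make the determinant $1$. The resulting matrix $W$ has $\norm W\leq 2K_0\leq K$, and
\[\frac{(Wr)_1}{T}\geq\frac1{8nNK_0}-2K_02^{-p}\geq\frac1K.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:guess}]
The sequence has $n$ rounds. Round $k$ finds $v_k$, adds $(a_k-a_{k-1})\cdot X$ to $y$, and changes coordinates so that the later rounds no longer modify $z_k$. That register then serves as the unit in which the digits of the round are stored in $G$. This lets us clear $T$ and $M$ for the next round.

An element $\omega\in\Omega$ consists of vectors
\[\lambda\in\{0,2,\ldots,2N-2\}^{n-k+1},\qquad\theta\in\{0,1/N,\ldots,(N-1)/N\}^{n-k+1}\]
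for each round $k$. Put $P=n^2(p+2)$ and $\ep=2^{-P-2}K^{-4}$. We describe the shears by their effect on a run in which all checks vanish; nothing is required of other runs. Write $r=(z_k,\ldots,z_n)$ for the values at the start of round $k$, and call the round \textit{idle} if $r=0$. If no earlier round was idle, the following will hold at the start of round $k$.
\begin{enumerate}
\item[(I1)] $T=M=0$ and $r=RX$, where $R$ is a standard basis for a linearly independent, faithful list $v_1,\ldots,v_{k-1}$ of vectors of norm at most $Q$. The increments so far sum to $a_{k-1}\cdot X$.
\item[(I2)] The registers $z_1,\ldots,z_{k-1}$ are positive, and $z_{i+1}\leq K^4z_i$ for $i\leq k-2$. If $k>1$, then $\norm r\leq K^2z_{k-1}$.
\item[(I3)] $G=\sum_{i<k}\ep^iz_im_i$ for integers $0\leq m_i<2^P$. The list and $R$ can be computed from $m_{k-1}$ in polynomial time.
\end{enumerate}
These statements hold for $k=1$, with $m_0=0$. For $k>1$ they imply that $m_{k-1}$ is available from $G,z_1,\ldots,z_{k-1}$, with unit $\ep^{k-1}z_{k-1}$. Indeed, by (I2),
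\[0\leq\sum_{i<j<k}\ep^jz_jm_j\leq\ep^iz_i\,2^P\sum_{l\geq 1}(\ep K^4)^l\leq\tfrac12\,\ep^iz_i.\]
So we may copy $G$ into $s$ and, for $i=1,\ldots,k-2$ in turn, peel off $P$ digits with unit $\ep^iz_i$. By (D1) and (D2), only the last term of $G$ remains. Round $k$ consists of the following steps.

\smallskip
\textit{Step 1: choose a unit.} Add $\abs{\lambda\cdot r}$ to $T$. For each coordinate $r_j$, issue the check $\max\{0,\,r_j-T,\,-r_j-T\}$. When these vanish, $\norm r\leq T\leq 2nN\norm r$. In Steps 2--5 we assume that the round is not idle, so that $T>0$.

\smallskip
\textit{Step 2: read digits.} If $k>1$, add $m_{k-1}T$ to $M$. Lemma \ref{L:mult} applies, since $T\leq K^3z_{k-1}$. For each $j$, consider peeling $p+2$ digits with unit $T$ off
\[2^p(r_j+T)+\theta_jT\in[0,2^{p+2}T).\]
Each value $b$ assigned to $s'$ in this process is a function of $r_j$ and $T$ that can be computed in the scratch registers. For each such $b$, issue the check $\max\{0,\min\{b,T-b\}\}$ and add $2^eb$ to $M$, where $0\leq e<P$ is a position reserved for this round, coordinate and digit.

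When these checks vanish, (D2) shows that $M=Tm_k$. Here $m_k$ consists of the bits of $m_{k-1}$ and those of the integers $\mu_j=\lfloor 2^p(r_j/T+1)+\theta_j\rfloor$. Thus $m_k$ is available from $M$ and $T$. The vector $\tilde r$ with coordinates $2^{-p}\mu_j-1$ satisfies $\norm{\tilde r-r/T}\leq 2^{-p}$. So the outputs $v_k$ and $W$ of Lemma \ref{L:lattice} can be computed from $m_k$ in polynomial time, by applying that lemma successively to the digits of rounds $1,\ldots,k$.

\smallskip
\textit{Step 3: add the increment.} By Lemma \ref{L:faithful}, $D(a_k-a_{k-1})\in\Lambda_{k-1}$. Hence
\[(a_k-a_{k-1})\cdot X=D^{-1}\alpha\cdot r\]
for an integer vector $\alpha$ computable from $m_k$. Add this quantity to $y$ by Lemma \ref{L:mult}, one coordinate at a time. If $k=n$, the sequence ends here.

\smallskip
\textit{Step 4: change coordinates in place.} By (F3), $W$ is a product of a fixed polynomial number of elementary matrices, after padding with identities. For each factor, from right to left, and each pair $i\neq j$ in $\{k,\ldots,n\}$, add $\gamma z_j$ to $z_i$, where $\gamma$ is the corresponding entry of that factor. Here $\gamma$ is computed from $m_k$, which is read from $M$ and $T$. All intermediate values are at most a moderate multiple of $T$ in absolute value, so Lemma \ref{L:mult} applies. Now $(z_k,\ldots,z_n)=Wr$, and
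\begin{equation}\label{E:scales}
T/K\leq z_k\leq KT,\qquad\norm{Wr}\leq KT\leq K^2z_k.
\end{equation}
Together with $T\leq K^3z_{k-1}$ when $k>1$, this gives (I2) for round $k+1$.

\smallskip
\textit{Step 5: store the digits and clear $M$ and $T$.} Reading $m_k$ from $M$ and $T$, add $\ep^km_kz_k$ to $G$. This gives (I3) for round $k+1$. As shown above, $m_k$ is now also available from $G,z_1,\ldots,z_k$, with unit $\ep^kz_k$. Reading it from there, subtract $m_kT$ from $M$, so that $M=0$.

Since $\lambda\cdot r/T=\pm1$ and $2nN2^{-p}<1$, the sign $\sigma$ of $\lambda\cdot r$ is that of $\lambda\cdot\tilde r$. Therefore
\[T=\sigma\,\lambda\cdot W^{-1}(z_k,\ldots,z_n)\]
is a combination of $z_k,\ldots,z_n$ with integer coefficients computable from $m_k$ and $\omega$. Subtract this combination from $T$, again reading $m_k$ from $G,z_1,\ldots,z_k$. By \eqref{E:scales}, Lemma \ref{L:mult} applies to all three operations in this step. We have established (I1) for round $k+1$.

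\smallskip
In an idle round, $T$ remains $0$, every digit and every check is $0$, and each use of Lemma \ref{L:mult} has $u=0$. So nothing changes, and all later rounds are idle as well.

To prove (a), suppose that all checks vanish. Round $1$ is not idle, because $X\neq 0$. Let $k$ be the last round that is not idle. The increments sum to $a_k\cdot X$. Either $k=n$, or $X$ is orthogonal to $\Lambda_k$. In both cases $X$ lies in the span of $v_1,\ldots,v_k$, and Lemma \ref{L:faithful} gives $g_\omega(x)=f(x)$.

To prove (b), condition on the choices of the rounds before $k$, and suppose that their checks vanished. Then $r$ is fixed, and we may assume that $r\neq 0$. Choose $j$ with $\abs{r_j}=\norm r$. As $\lambda_j$ varies, $\lambda\cdot r$ moves in steps of $2\norm r$, so $\abs{\lambda\cdot r}<\norm r$ for at most one value of $\lambda_j$. Thus Step 1 has a nonzero check with probability at most $1/N$. If it has none, then by (D1) at most one value of each $\theta_j$ produces a nonzero check in Step 2. The probability that some check in some round is nonzero is therefore at most $n(n+1)/N=1/2$.
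\end{proof}

We turn to part 2. The function $\tilde f(\xi)=F(1-\norm\xi_1,\xi)$ is computed by a rational net of polynomial length. By homogeneity of $F$,
\[f(x)=u\,\tilde f(x/u),\qquad u=1+\norm x_1,\qquad x\in\R^d.\]
Part 1 and an affine change of variables give a net of width $d+7$ for $\tilde f$ on $[-1,1]^d$. Multiply each of its biases by $u$, and add a neuron that carries $u$. The resulting net has width $d+8$ and maps $(u,x)$ to $f(x)$. Precede it by the layer $(\Relu(x),\Relu(-x))$ of width $2d$, of which $u$ and $x$ are affine functions. This proves part 2.

For the upper bound in part 3, recall that a piecewise affine function is a signed sum of maxima of affine functions \cite{WS}. It is therefore a difference $g_1-g_2$ of two such maxima. Adding a large multiple of $u$ to both, we may assume $g_1,g_2\geq u$. Use the same first layer as above, and set $y_1=y_2=u$. For each affine piece $\ell$ of $g_1$, apply the layer
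\[\Relu\big(x_1+y_2,\ \ldots,\ x_d+y_2,\ y_2,\ y_1-\ell(x)\big).\]
Its first $d+1$ arguments are nonnegative because $y_2\geq u$. So $x$, $y_2$ and the new value $y_1\leftarrow\max\{y_1,\ell(x)\}$ are affine functions of its output. In the end $y_1=g_1$. Exchange the roles of $y_1$ and $y_2$ to obtain $y_2=g_2$, and output $y_1-y_2$. The width is $\max\{2d,d+2\}=2d$.

For the lower bound, write $\abs\cdot$ for the Euclidean norm. Choose $\kappa>0$, depending only on $d$, such that for a unit vector $w$ the band $\{v\mid\abs{w\cdot v}<2\kappa\}$ covers less than a fraction $1/(2d)$ of the unit sphere. Let $f$ be a maximum of finitely many rational linear forms with
\[\abs x\leq f(x)\leq(1+\kappa^2)^{1/4}\abs x.\]
Consider any net of width less than $2d$, and let $w_i$ be the nonzero weight vectors of its first layer. There is a unit vector $v$ with $\abs{w_i\cdot v}\geq 2\kappa\abs{w_i}$ for all $i$. Replacing $v$ by $-v$ if necessary, we may assume that at most $d-1$ of the numbers $w_i\cdot v$ are positive. Let $e$ be a unit vector orthogonal to the corresponding $w_i$, with $e\cdot v\geq 0$, and put $v'=v+\kappa e$. The remaining $w_i$ have negative inner product with both $v$ and $v'$. For large $t$, the first layer therefore takes the same value at $tv$ and $tv'$, and so does the net. But
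\[f(tv')-f(tv)\geq t\big((1+\kappa^2)^{1/2}-(1+\kappa^2)^{1/4}\big)\longrightarrow\infty,\]
so the difference between $f$ and the net is unbounded. \qed

\end{document}
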